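\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Gb}{\overline{G}}
\begin{document}

\begin{center}
{\bf On sharp lower bounds for the frequentist coverage of Bayesian credible sets in restricted parameter space problems, with known or unknown scale}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
Marchand and Strawderman (2013) gave a class of $1-\alpha$ credible intervals for a lower bounded parametric function whose frequentist coverage is at least $\frac{1-\alpha}{1+\alpha}$. The bound $1-\frac{3\alpha}{2}$ is known under logconcavity, which excludes the Student pivot. We prove that the HPD interval for a nonnegative normal mean with unknown variance has coverage greater than $1-\frac{3\alpha}{2}$, for all $\alpha$ and all degrees of freedom. This settles a question raised by Marchand, Strawderman, Bosa and Lmoudden (2008), and the constant $\frac32$ is best possible. In the general framework, with no shape assumption, we give a class of intervals with coverage at least $1-\frac{3\alpha}{2}+\frac{\alpha^2}{2}$. This value is optimal among distribution-free spending rules that have equal tails when the constraint is inactive. We also find the exact worst-case coverage of the equal-tails interval over logconcave location models, and we improve on $\frac{1-\alpha}{1+\alpha}$ for every symmetric location or location-scale model.}

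\section{Introduction}

When a non-informative prior is truncated to respect a lower bound on a parameter, its credible intervals cease to be exact confidence intervals, and one would like to know how much coverage can be lost. For a nonnegative normal mean, the $(1-\alpha)\times100\%$ HPD interval has coverage at least $\frac{1-\alpha}{1+\alpha}$. This was shown by Roe and Woodroofe (2000) for known variance and by Zhang and Woodroofe (2003) for unknown variance. Marchand and Strawderman (2006) extended the bound to invariant problems with a symmetric unimodal pivot. Marchand and Strawderman (MS 2013, Theorem 1) then removed all shape assumptions. They described credible intervals by a spending function and obtained $\frac{1-\alpha}{1+\alpha}$ for a class that contains an ``equal-tails'' version of the HPD interval.

This bound allows a non-coverage probability of about $2\alpha$. Marchand et al.\ (2008) reduced the allowance to $\frac{3\alpha}{2}$ for location models with a symmetric logconcave density, and showed that $\frac32$ is the right constant there. Ghashim, Marchand and Strawderman (2016) obtained $1-\frac{3\alpha}{2}$ for the equal-tails interval, among others, without symmetry but still under a logconcavity assumption. Duisters and Schmidt-Hieber (2020) found related expansions for spike-and-slab priors and a known error distribution with rapidly decaying tails. These results do not cover the normal model with unknown variance, where the pivot has polynomial tails and the scale of the interval is random. Marchand et al.\ (2008, Remark 5) suggested on numerical grounds that $1-\frac{3\alpha}{2}$ might hold in that model as well. To our knowledge, the best bound proved for it has remained $\frac{1-\alpha}{1+\alpha}$.

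We obtain the following results, for all $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] Under the assumptions of MS (2013) alone, a class of credible intervals has coverage at least $1-\frac{3\alpha}{2}+\frac{\alpha^2}{2}$. This exceeds both earlier bounds, and it is optimal in a sense made precise in Theorem \ref{general} and Corollary \ref{half}.
\item[(ii)] Over location models with a logconcave pivotal cdf, the least coverage of the equal-tails interval is exactly $\frac{1}{1+\alpha}-\frac{\alpha}{2-\alpha+\alpha^2}$, which exceeds $1-\frac{3\alpha}{2}$ (Theorem \ref{logconcave}).
\item[(iii)] In every symmetric location or location-scale model, the equal-tails interval satisfies an explicit bound larger than $\frac{1-\alpha}{1+\alpha}$ (Theorem \ref{symmetric}).
\item[(iv)] For a normal mean with unknown variance, the HPD interval has coverage greater than $1-\frac{3\alpha}{2}$ (Theorem \ref{student}).
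\end{enumerate}
Most of the work goes into (iv). The idea is to condition on the absolute value of the pivot, so that overestimation and underestimation are counted together. The two errors then occur on nearly disjoint ranges of the scale estimate, and we show that the overlap is outweighed by the ranges on which neither occurs.

Section 2 recalls the framework. Section 3 gives representations of the non-coverage event, including the conditioning argument. The coverage bounds are proved in Section 4 and illustrated in Section 5.

\section{Definitions and preliminary results}

\subsection{Assumptions, pivot and prior}

We observe $X$ with density $f(x;\theta)$ and estimate a real function $\tau(\theta)$ that is known to be nonnegative.

\begin{assumption}\label{A}
There are statistics $a_1(X)$ and $a_2(X)>0$ such that $Z=\frac{\tau(\theta)-a_1(X)}{a_2(X)}$ has, for every $\theta$, the same absolutely continuous cdf $G$. With $t(x)=a_1(x)/a_2(x)$, the prior $\pi_0$ satisfies
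\begin{equation}\label{post}
P_{\pi_0}(\tau(\theta)\ge y\,|\,x)=\frac{1-G\big(\frac{y-a_1(x)}{a_2(x)}\big)}{1-G(-t(x))},\qquad y\ge0 .
\end{equation}
\end{assumption}

MS (2013, Assumption 1 and equation (3)) show that (\ref{post}) holds in their invariant setting when $\pi_0$ is the right Haar measure truncated to $\{\tau(\theta)\ge0\}$. Assumption \ref{A} therefore covers all of their models. We write
\[
U=G(Z),\qquad p=p(X)=G(-t(X)),\qquad \delta=\frac{\tau(\theta)}{a_2(X)} .
\]
Then $U$ is uniform on $(0,1)$. Since $t(X)=\delta-Z$ and $\delta\ge0$, we have $p\le U$.

\subsection{The spending function}

Following MS (2013), a $1-\alpha$ credible interval $[l(x),u(x)]$ has {\it spending function} $\alpha(x)\in[0,\alpha]$ if it leaves posterior probability $\alpha(x)$ above $u(x)$ and $\alpha-\alpha(x)$ below $l(x)$. Their {\it equal-tails} interval is given by
\[
\alpha_{eqt}(x)=\min\Big\{\alpha,\ \frac{\alpha}{2}+\frac{p(x)}{2(1-p(x))}\Big\}.
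\]
It is the HPD interval when $G$ has a unimodal density symmetric about $0$ (MS 2013, Example 1).

We call a measurable map $\psi:[0,1)\to[0,\alpha]$ a {\it distribution-free rule}. It defines a spending function $\alpha(x)=\psi(p(x))$ in every model. The value $\psi(0)$ is what the rule spends when the constraint removes no posterior mass. The equal-tails interval comes from such a rule, with $\psi(0)=\alpha/2$.

\subsection{Student and chi inequalities}

The next two lemmas are needed only for the unknown variance problem.

\begin{lemma}\label{tails}
Let $\Gb=1-G$ be the survival function of $W/R$, where $W\sim N(0,1)$ and $R\sim\chi_\nu$ are independent. For $z>0$, put $\kappa=z^2/(1+z^2)$. Then
\begin{enumerate}
\item[(a)] $\Gb(kz)/\Gb(z)\le\{1+(k^2-1)\kappa\}^{-\nu/2}$ for all $k\ge1$;
\item[(b)] $2\Gb(z)\ge(1-\kappa)^{\nu/2}\big/\big(1+\sqrt{\pi\nu\kappa/2}\,\big)$.
\end{enumerate}
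\end{lemma}
\noindent{\bf Proof.} Craig's (1991) formula for the normal tail can be written as
\[
2\overline{\Phi}(x)=\frac2\pi\int_0^\infty e^{-x^2(1+w^2)/2}\frac{dw}{1+w^2},\qquad x\ge0 .
\]
Setting $x=zR$ and taking expectations gives
\[
2\Gb(z)(1+z^2)^{\nu/2}=\frac2\pi\int_0^\infty(1+\kappa w^2)^{-\nu/2}\frac{dw}{1+w^2}.
\]
The right side decreases in $z$, and $\frac{1+k^2z^2}{1+z^2}=1+(k^2-1)\kappa$. This proves (a). Since $1+\kappa w^2\le e^{\kappa w^2}$, the right side is at least $2\overline{\Phi}(x)e^{x^2/2}$ with $x=\sqrt{\nu\kappa}$. The normal mean residual life $\phi(x)/\overline{\Phi}(x)-x$ is decreasing, so it is at most $\sqrt{2/\pi}$ for $x\ge0$. Hence $2\overline{\Phi}(x)e^{x^2/2}\ge1/(1+x\sqrt{\pi/2})$, which proves (b). \qed

\medskip
We will use twice the elementary identity
\begin{equation}\label{max}
\max_{S\ge0}\,(S^{0.16}-cS)=0.84\,(0.16/c)^{4/21},\qquad c>0 .
\end{equation}
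Its value is less than $0.595$ for $c=1$, and less than $0.57$ for $c=1.28$.

\begin{lemma}\label{chi}
If $\rho\sim\chi_n$ with $n\ge2$, then $P(\rho>s)+P(\rho<2s/5)\ge0.405^{\,n/2}$ for all $s>0$.
\end{lemma}
\noindent{\bf Proof.} Put $r=n/2\ge1$, $\Delta=\log(25/4)$ and $f(w)=\exp(w-e^w)$. The variable $\log(\rho^2/n)$ has density proportional to $f^r$, and we must bound the probability that it falls outside an interval of length $\Delta$. Let $f_*$ be the decreasing rearrangement of $f$ on $[0,\infty)$. As $f$ is unimodal, the least such probability is
\[
\eta_r=\frac{\int_\Delta^\infty f_*^r}{\int_0^\infty f_*^r}=E_r(\varphi^r),\qquad \varphi(x)=\frac{f_*(x+\Delta)}{f_*(x)},
\]
where $E_r$ refers to the density proportional to $f_*^r$ on $[0,\infty)$.

Because $\log f$ is concave, the length of $\{\log f\ge b\}$ is a concave decreasing function of $b\le-1$. Its inverse is $\log f_*$, which is therefore concave. So $\varphi$ is nonincreasing, as is $f_*^{r-1}$. Jensen's inequality and Chebyshev's covariance inequality now give
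\[
\eta_r^{1/r}\ \ge\ E_r(\varphi)=\frac{E_1(\varphi f_*^{r-1})}{E_1(f_*^{r-1})}\ \ge\ E_1(\varphi)=\eta_1 .
\]
(This step is a form of the monotonicity of ratios of means of Marshall, Olkin and Proschan, 1967.) For $n=2$ and $S=P(\rho>s)=e^{-s^2/2}$, the probability in the statement equals $S+1-S^{0.16}$. Thus $\eta_1>0.405$ by (\ref{max}). \qed

\subsection{Checklist}

\begin{itemize}
\item $G$, $\Gb=1-G$, $G^{-1}$: cdf, survival function and left-continuous quantile function of $Z$
\item $U=G(Z)$, \ $p=G(-t(X))$, \ $\delta=\tau(\theta)/a_2(X)$
\item $\beta=\frac{\alpha}{1+\alpha}$, so that $\alpha(1-\beta)=\beta$ and $1-2\beta=\frac{1-\alpha}{1+\alpha}$
\item $y_0=-G^{-1}(\beta)$
\item $m(p)=\min\{\frac\alpha2+\frac{1-\alpha}{2}p,\ \alpha(1-p)\}$, whose maximum is $m(\beta)=\beta$
\item $C(\theta)=P_\theta(l(X)\le\tau(\theta)\le u(X))$: frequentist coverage
\end{itemize}
All statements about $C(\theta)$ refer to values of $\theta$ with $\tau(\theta)\ge0$.

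\section{Bayesian credible intervals: representations of non-coverage}

We begin by rewriting the endpoint formulas of MS (2013, Lemma 2) on the scale of $U$.

\begin{lemma}\label{rep}
Under Assumption \ref{A}, put $B=\alpha(X)(1-p)$ and $L=\alpha+(1-\alpha)p-B$. Almost surely,
\[
\tau(\theta)<l(X)\iff U<L,\qquad\qquad \tau(\theta)>u(X)\iff 1-U<B .
\]
For the equal-tails interval, these two events are $\{U<m(p)\}$ and $\{1-U<m(p)\}$.
\end{lemma}
\noindent{\bf Proof.} By (\ref{post}), $G(\frac{u-a_1}{a_2})=1-B$ and $G(\frac{l-a_1}{a_2})=p+(\alpha-\alpha(X))(1-p)=L$. Almost surely, $Z$ lies in no nondegenerate closed interval on which $G$ is constant. Applying $G$ therefore preserves strict inequalities with $Z$, and the first claim follows.

For the equal-tails interval we have $B=m(p)$, and $L=m(p)$ when $p\le\beta$. When $p>\beta$, we have $m(p)\le L=p\le U$, so neither $U<L$ nor $U<m(p)$ occurs. \qed

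\medskip
We call the model {\it symmetric} if $(Z,a_2(X))$ and $(-Z,a_2(X))$ have the same distribution for every $\theta$. In such a model, define for $0<v<1-2\beta$
\[
z(v)=-G^{-1}\Big(\frac{\alpha(1+v)}{2}\Big),\qquad y(v)=-G^{-1}\Big(\frac{\alpha v}{1-\alpha}\Big).
\]
Then $0<y_0<z(v)<y(v)$, the function $z(\cdot)$ is decreasing, and
\begin{equation}\label{zy}
\Gb(z(v))=\frac{\alpha(1+v)}{2},\qquad \Gb(y(v))=\frac{\alpha v}{1-\alpha}.
\end{equation}
We often omit the argument $v$.

\begin{lemma}\label{fold}
Under Assumption \ref{A} in a symmetric model, the equal-tails interval satisfies
\begin{equation}\label{key}
1-C(\theta)\le\frac{3\alpha}{2}+\frac{\alpha}{2}\,D,\qquad D=\int_0^{1-2\beta}\{M(v)-1\}\,dv-2\beta,
\end{equation}
where
\[
M(v)=P_\theta\big(\delta<y-z\ \big|\ |Z|=z\big)+P_\theta\big(z<\delta<y+z\ \big|\ |Z|=z\big).
\]
Moreover, $D\le\lambda-2\beta$, where $\lambda$ is the Lebesgue measure of $\{v:\ y(v)>2z(v)\}$.
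\end{lemma}
\noindent{\bf Proof.} The variable $Q=\Gb(|Z|)=\min\{U,1-U\}$ is uniform on $(0,\frac12)$, so $V=2Q/\alpha-1$ has constant density $\alpha$ on $(-1,\frac1\alpha-1)$. By Lemma \ref{rep}, non-coverage is the event $Q<m(p)$. It cannot occur if $Q\ge\beta$, that is, if $V\ge1-2\beta$. The event $V\le0$ has probability $\alpha$.

Suppose that $V=v\in(0,1-2\beta)$. Apart from a null set, $|Z|=z(v)$. The inequality $Q<m(p)$ implies $\frac{\alpha v}{1-\alpha}<p<\frac12$. Since $p=\Gb(\delta-Z)$, this gives $0<\delta-Z<y$. If $Z=-z$, it follows that $\delta<y-z$. If $Z=z$, it follows that $z<\delta<y+z$. By symmetry, the sign of $Z$ is uniform and independent of $(|Z|,\delta)$. Hence
\[
1-C(\theta)\le\alpha+\frac\alpha2\int_0^{1-2\beta}M(v)\,dv,
\]
which is (\ref{key}). Finally, $M\le2$ always, and $M\le1$ when $y\le2z$ because the two events in $M$ are then disjoint. \qed

\section{Frequentist coverage properties}

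\subsection{General pivots}

The intervals in Theorem 1 of MS (2013) start at $0$ exactly when $p\ge\beta$. Part (a) below applies their inclusion argument with an arbitrary threshold $\gamma$; the choice $\gamma=\beta$ gives their class and the value $\frac{1-\alpha}{1+\alpha}$. Part (b) is a matching converse.

\begin{theorem}\label{general}
Let $0<\gamma<\alpha$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{A}, suppose that $\alpha(x)=\alpha$ when $p(x)\ge\gamma$, and that
\begin{equation}\label{class}
\frac{\alpha-\gamma+(1-\alpha)p(x)}{1-p(x)}\le\alpha(x)\le\frac{\alpha(1-\gamma)}{1-p(x)}\qquad\text{when }p(x)<\gamma .
\end{equation}
Then $C(\theta)\ge(1-\alpha)(1-\gamma)$ for all $\theta$, and $C(\theta)=1-\gamma$ when $\tau(\theta)=0$.
\item[(b)] Let $\psi$ be a distribution-free rule with $\psi(0)=\alpha-\gamma$. Put $E=\{b\in(0,1):\psi(b)=\alpha\}$ and $b_0=\inf E$, with $\inf\emptyset=1$. Over all location models $X=\theta-Z$ with the flat prior on $[0,\infty)$, and over all $\theta\ge0$,
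\[
\inf C(\theta)\le(1-\alpha)\,(1-\max\{\gamma,b_0\}).
\]
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} {\bf (a)} When $p<\gamma$, condition (\ref{class}) says that $L\le\gamma$ and $B\le\alpha(1-\gamma)$. When $p\ge\gamma$, we have $L=p\le U$ and $B=\alpha(1-p)\le\alpha(1-\gamma)$. By Lemma \ref{rep}, the interval covers $\tau(\theta)$ whenever $\gamma\le U\le1-\alpha(1-\gamma)$, an event of probability $(1-\alpha)(1-\gamma)$. If $\tau(\theta)=0$, then $p=U$, and coverage occurs exactly when $\alpha(X)=\alpha$, that is, when $U\ge\gamma$.

{\bf (b)} If $E$ is empty, then $C(0)=0$. Otherwise we construct models, recalling that $p=G(Z-\theta)$.

Suppose that $b_0<\gamma$, and choose $b\in E$ with $b<\gamma$. Let $Z$ have density $b$ on $[0,1]$, $\gamma-b$ on $[2,3]$ and $1-\gamma$ on $[4,5]$, and take $\theta=3$. On $\{U<\gamma\}$ we have $p=0$ and $L=\gamma$, so coverage fails. On $\{U>\gamma\}$ we have $p=b$ and $B=\alpha(1-b)>\alpha(1-\gamma)$. Hence $1-C(\theta)\ge\gamma+\alpha(1-\gamma)$.

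Suppose that $b_0\ge\gamma$, and choose any $b\in E$ and $K>2$. Let $Z$ have density $b/K$ on $[-K,0]$ and $1-b$ on $[2,3]$, and take $\theta=2$. On $\{U>b\}$ we have $p=b$, which contributes $\alpha(1-b)$ to the non-coverage probability. On $\{2b/K<U<b\}$ we have $p=U-2b/K$, and coverage fails if $(\alpha-\psi(p))(1-p)>2b/K$. Since $\psi<\alpha$ on $(0,b_0)$, the limit of this second contribution as $K\to\infty$ is at least $b_0$. Thus $\inf C(\theta)\le1-b_0-\alpha(1-b)$, and we let $b$ tend to $b_0$ in $E$. \qed

\begin{corollary}\label{half}
Under Assumption \ref{A}, every interval in Theorem \ref{general}(a) with $\gamma=\alpha/2$ satisfies
\[
C(\theta)\ge1-\frac{3\alpha}{2}+\frac{\alpha^2}{2}>\max\Big\{1-\frac{3\alpha}{2},\ \frac{1-\alpha}{1+\alpha}\Big\}\qquad\text{for all }\theta.
\]
One such interval is
\begin{align*}
l(x)&=\max\{0,\ a_1(x)+a_2(x)G^{-1}(\alpha/2)\},\\
u(x)&=a_1(x)+a_2(x)\,G^{-1}\big(\max\{p(x),\alpha/2\}+(1-\alpha)(1-p(x))\big).
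\end{align*}
It comes from a continuous distribution-free rule with $\psi(0)=\alpha/2$. No distribution-free rule with $\psi(0)=\alpha/2$ admits a larger lower bound valid under Assumption \ref{A}.
\end{corollary}
\noindent{\bf Proof.} The displayed interval has $\psi(p)=\min\{\alpha,\frac{\alpha/2+(1-\alpha)p}{1-p}\}$. This equals $\alpha$ for $p\ge\alpha/2$. For $p<\alpha/2$ it equals the left side of (\ref{class}), which is at most the right side. Now apply both parts of Theorem \ref{general}, and note that $\alpha/2<\beta$. \qed

\begin{remark}\label{needed}
The equal-tails rule has $b_0=\beta$, and $(1-\alpha)(1-\beta)=\frac{1-\alpha}{1+\alpha}$. By Theorem \ref{general}(b), the bound of MS (2013) for this particular interval cannot be raised under Assumption \ref{A} alone. One must either change the spending function, as above, or use some property of the model, as we do next.
\end{remark}

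\subsection{Logconcave pivots}

The use of logconcavity to reach $1-\frac{3\alpha}{2}$ is due to Marchand et al.\ (2008) and, for spending functions, to Ghashim et al.\ (2016). The following result gives the exact value.

\begin{theorem}\label{logconcave}
Under Assumption \ref{A}, let $a_2\equiv1$ and let the cdf $G$ be logconcave. Suppose that $\alpha_{eqt}(x)\le\alpha(x)\le\min\{\alpha,\frac{\beta}{1-p(x)}\}$ for all $x$. Then, for all $\theta$,
\[
C(\theta)\ge\frac{1}{1+\alpha}-\frac{\alpha}{2-\alpha+\alpha^2}
=1-\frac{3\alpha}{2}+\frac{\alpha^2(3-2\alpha+3\alpha^2)}{2(1+\alpha)(2-\alpha+\alpha^2)} .
\]
Equality holds for the equal-tails interval when $G(z)=e^z$ for $z\le0$ and $\tau(\theta)=\log(1/\alpha)$.
\end{theorem}
\noindent{\bf Proof.} Put $r=G(-y_0-\tau(\theta))/\beta\in[0,1]$. By logconcavity, $G(z-\tau(\theta))/G(z)$ is nondecreasing on $\{G>0\}$. Hence $p\le rU$ when $U<\beta$, and $p\ge rU$ when $U>\beta$.

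As $\alpha(x)\ge\alpha_{eqt}(x)$, the event $U<L$ implies $U<m(p)\le\beta$. It therefore implies $U<\frac\alpha2+\frac{1-\alpha}{2}rU$, and has probability at most $\frac{\alpha}{2-(1-\alpha)r}$. The event $1-U<B$ implies $1-U<\beta$, hence $U>\beta$ and $1-U<\alpha(1-rU)$. The last inequality reads $1-U<\frac{\alpha(1-r)}{1-\alpha r}$. Thus
\[
1-C(\theta)\le\frac{\alpha}{2-(1-\alpha)r}+\min\Big\{\beta,\ \frac{\alpha(1-r)}{1-\alpha r}\Big\}.
\]
For $r\le\alpha$ the minimum equals $\beta$, and the right side increases in $r$. For $r>\alpha$ the right side has derivative $\alpha(1-\alpha)\{(2-(1-\alpha)r)^{-2}-(1-\alpha r)^{-2}\}<0$. Its maximum is at $r=\alpha$, which gives the bound.

In the stated example $p=\alpha U$. Then $U<m(p)$ if and only if $U<\frac{\alpha}{2-\alpha+\alpha^2}$, and $1-U<m(p)$ if and only if $1-U<\beta$. \qed

\subsection{Symmetric models and the normal mean with unknown variance}

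\begin{theorem}\label{symmetric}
Under Assumption \ref{A} in a symmetric model, the equal-tails interval satisfies, for all $\theta$,
\[
C(\theta)\ \ge\ \frac{1-\alpha}{1+\alpha}+\frac{1-\alpha}{2}\,\{G(2y_0)-G(y_0)\}\ >\ \frac{1-\alpha}{1+\alpha}.
\]
\end{theorem}
\noindent{\bf Proof.} If $y(v)>2z(v)$, then $\frac{\alpha v}{1-\alpha}\le\Gb(2y_0)$ by (\ref{zy}). So $\lambda\le\frac{1-\alpha}{\alpha}\Gb(2y_0)$, and Lemma \ref{fold} gives
\[
1-C(\theta)\le\frac{3\alpha}{2}-\alpha\beta+\frac{1-\alpha}{2}\Gb(2y_0)=2\beta-\frac{1-\alpha}{2}\{\beta-\Gb(2y_0)\}.
\]
Here $\beta=\Gb(y_0)$, and $\Gb(2y_0)=G(-2y_0)<\beta$ because $-2y_0<G^{-1}(\beta)$. \qed

\begin{remark}
Theorem \ref{symmetric} yields $1-\frac{3\alpha}{2}$ as soon as $\Gb(2y_0)\le\frac{2\alpha^2}{1-\alpha^2}$. The same condition arises for location models in the proof of Lemma 7 of Marchand et al.\ (2008), who verify it for symmetric logconcave densities. For a Student pivot it fails when $\alpha$ is small, since $\Gb(2y_0)$ is then of order $\alpha$. The next proof therefore also exploits the negative part of $M-1$ in (\ref{key}).
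\end{remark}

Let $X_1\sim N(\mu,\sigma^2)$ and $X_2\sim\sigma\chi_\nu$ be independent, with $\mu\ge0$ and $\sigma>0$ unknown, and let $\pi_0(\mu,\sigma)=\sigma^{-1}\mathbb{I}_{[0,\infty)}(\mu)$. Assumption \ref{A} holds with $\tau(\theta)=\mu$, $a_1=X_1$, $a_2=X_2$ and the cdf $G$ of Lemma \ref{tails}, and the model is symmetric. The equal-tails interval is the HPD interval of Zhang and Woodroofe (2003), namely
\[
\big[\max\{0,X_1-bX_2\},\ X_1+bX_2\big],\qquad b=G^{-1}(1-m(p)).
\]

\begin{theorem}\label{student}
For every integer $\nu\ge1$ and every $\alpha\in(0,1)$, this HPD interval satisfies
\[
C(\mu,\sigma)>1-\frac{3\alpha}{2}\qquad\text{for all }\mu\ge0,\ \sigma>0 .
\]
Moreover, $\limsup_{\nu\to\infty}\inf_{\mu,\sigma}C(\mu,\sigma)\le1-\frac{3\alpha}{2}+\frac{\alpha^2}{1+\alpha}$. Hence $\frac32$ cannot be replaced by a smaller constant valid for all $\nu$ and $\alpha$.
\end{theorem}
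\noindent{\bf Proof.} If $\mu=0$, then $p=U$ and $C=1-\beta>1-\alpha$. Let $\mu>0$. By Lemma \ref{fold}, it suffices to prove that $D<0$.

Put $\kappa=y_0^2/(1+y_0^2)$ and $k(v)=y(v)/z(v)>1$. Since $z(v)>y_0$, Lemma \ref{tails}(a) and (\ref{zy}) show that, for $k>1$,
\begin{equation}\label{ratio}
k(v)>k\quad\Longrightarrow\quad\frac{2v}{(1-\alpha)(1+v)}\le\{1+(k^2-1)\kappa\}^{-\nu/2}.
\end{equation}
Dropping the factor $1-\alpha$ and solving for $v$, we also get
\begin{equation}\label{vk}
k(v)>k\quad\Longrightarrow\quad v<v_k:=\frac{1}{2\{1+(k^2-1)\kappa\}^{\nu/2}-1}.
\end{equation}

\medskip\noindent{\bf Step 1: the case $\kappa\le\frac12$.} Put $x=\sqrt{\nu\kappa}$. We have $(1-\kappa)(1+3\kappa)\ge1+\kappa/2\ge(5/4)^{2\kappa}$. Also $\log(5/4)>0.223$ and $\sqrt{\pi/2}<1.26$. Lemma \ref{tails}(b) at $z=y_0$ then gives
\[
\frac{(1+3\kappa)^{-\nu/2}}{2\beta}\le(1+1.26x)\,e^{-0.223x^2}\le(1.7+0.567x^2)\,e^{-0.223x^2}<1.83 .
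\]
The middle inequality holds because $2\sqrt{0.7\times0.567}=1.26$. The last holds because the maximum over $x$ is $\frac{0.567}{0.223}\exp(\frac{0.223\times1.7}{0.567}-1)=1.825\ldots$

The function $\frac{2v}{(1-\alpha)(1+v)}$ is continuous and increasing in $v>0$. At $v=2\beta$ it equals
\[
2\beta\cdot\frac{2(1-\beta)}{1-4\beta^2}>1.85\times2\beta,
\]
since $7.4\beta^2-2\beta+0.15$ has no real root. By (\ref{ratio}) with $k=2$, we conclude that $\lambda<2\beta$, and so $D<0$.

\medskip\noindent{\bf Step 2: a reduction when $\kappa>\frac12$.} From now on $y_0>1$, so that $\beta<\Gb(1)\le\frac14$. The variable $\rho=\{(X_1-\mu)^2+X_2^2\}^{1/2}/\sigma$ is independent of $Z$ and has the $\chi_{\nu+1}$ distribution. Denote its cdf by $F$. Given $|Z|=z(v)$, we have
\[
\frac{\delta}{z(v)}=\frac{s(v)}{\rho},\qquad s(v)=\frac\mu\sigma\sqrt{1+z(v)^{-2}},
\]
and $s(\cdot)$ is increasing. It follows that $M(v)-1=F(s(v))\,J(s(v),k(v))$, where
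\[
J(s,k)=1-\frac{F(\frac{s}{k-1})+F(\frac{s}{k+1})}{F(s)} .
\]
The function $J$ increases in $k$. It satisfies $J\le1$ and $J(s,2)\le0$.

Suppose that we find a function $j$ and a point $v_0\in(0,\frac12)$ such that $J(s(v),k(v))\le j(v)$, with $j\ge0$ to the left of $v_0$ and $j\le0$ to its right. Put $w=F(s(v_0))\in(0,1)$. As $F(s(v))$ is increasing, $M(v)-1\le w\,j(v)$ for all $v$. Since also $-2\beta\le-2\beta w$, we obtain $D<0$ provided that
\begin{equation}\label{goal}
\int_0^{1-2\beta}j(v)\,dv-2\beta<0 .
\end{equation}
The functions $j$ used below do not depend on $\mu$ or $\sigma$.

\medskip\noindent{\bf Step 3: the case $\kappa>\frac12$, $\nu\ge2$.} The density of $\rho$ is logconcave, hence so is $1-F$, and $1-F(2s)\le(1-F(s))^2$. Thus $F(2s)-F(s)\ge F(s)(1-F(s))$. By Lemma \ref{chi},
\[
J(s,\tfrac32)\le-\{1-F(s)+F(2s/5)\}\le-h\qquad\text{whenever }0<h\le0.405^{(\nu+1)/2}.
\]
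By (\ref{vk}), we may take $j=1$ on $(0,v_2)$, $j=0$ on $[v_2,v_{3/2})$ and $j=-h$ on $[v_{3/2},1)$, with $v_0=v_2\le\frac14$. The integral in (\ref{goal}) is at most $v_2-h(1-2\beta-v_{3/2})$. So it is enough to verify
\begin{equation}\label{check}
v_2+h\,v_{3/2}<h+2\beta(1-h).
\end{equation}
Note that $v_2$ and $v_{3/2}$ decrease in both $\kappa$ and $\nu$.

For $\nu=2$, take $h=\frac14$. Here $2\beta=1-\sqrt\kappa\ge\frac{1-\kappa}{2}$, so it suffices that
\[
\frac{1}{1+6\kappa}+\frac{1}{4+10\kappa}<\frac14+\frac38(1-\kappa)\qquad\text{on }[\tfrac12,1].
\]
The left side is convex and the right side is linear. At the endpoints the inequality reads $\frac{13}{36}<\frac{7}{16}$ and $\frac{3}{14}<\frac14$.

For $\nu=3$ and $\nu=4$, we split at $\kappa=\frac23$. The table gives $h$, upper bounds for the left side of (\ref{check}), and the lower bound for $2\beta$ that Lemma \ref{tails}(b) provides when $\kappa\le\frac23$.
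\begin{center}
\begin{tabular}{ccccc}
$\nu$ & $h$ & left side, $\kappa=\frac12$ & left side, $\kappa=\frac23$ & $2\beta$ for $\kappa\le\frac23$\\[2pt]\hline
3 & 0.16 & $<0.196$ & $<0.147$ & $>0.069$\\
4 & 0.10 & $<0.111$ & $<0.077$ & $>0.036$
\end{tabular}
\end{center}
For $\kappa\ge\frac23$, the left side of (\ref{check}) is below $h$. For $\frac12<\kappa\le\frac23$, the right side exceeds $0.217$ when $\nu=3$ and $0.132$ when $\nu=4$. So (\ref{check}) holds in both ranges.

For $\nu\ge5$, take $h=0.405^{(\nu+1)/2}$. It suffices that $v_2<h(1-v_{3/2})$ at $\kappa=\frac12$. For $\nu=5$ we have $v_2<0.0534$, $v_{3/2}<0.175$ and $h>0.0664$, so that $h(1-v_{3/2})>0.0547$. Raising $\nu$ by one multiplies $v_2$ by at most $\sqrt{0.4}$, multiplies $h$ by $\sqrt{0.405}$, and decreases $v_{3/2}$. The inequality follows for all $\nu\ge5$ by induction.

\medskip\noindent{\bf Step 4: the case $\kappa>\frac12$, $\nu=1$.} Now $G$ is the Cauchy cdf. With $q=\alpha(1+v)/2<\beta<\frac14$,
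\[
\pi q\,z(v)=\pi q\cot(\pi q)\ge\cos(\pi q)\ge1-5\beta^2\ge1-\frac{\beta}{1-\beta}=1-\alpha .
\]
Also $y(v)=\cot\frac{\pi\alpha v}{1-\alpha}\le\frac{1-\alpha}{\pi\alpha v}$. Therefore $k(v)\le\frac{1+v}{2v}$.

Here $F(s)=1-e^{-s^2/2}$ is concave in $s^2$, so $F(cs)\ge c^2F(s)$ for $0\le c\le1$. Hence
\[
J(s,k)\le1-(k-1)^{-2}-(k+1)^{-2}\qquad\text{for }k\ge2 .
\]
Next, with $S=1-F(s)$, we claim that
\[
-J(s,\tfrac32)=\frac{S-S^4+1-S^{0.16}}{1-S}\ge0.43 .
\]
For $S\ge\frac12$, the fraction is at least $S$. For $S\le\frac12$, we have $S^4\le S/8$, and $S^{0.16}\le0.57+1.28S$ by (\ref{max}). The numerator is then at least $0.43-0.405S\ge0.43(1-S)$, which proves the claim. We may thus take
\[
j(v)=\begin{cases}
1-\big(\frac{2v}{1-v}\big)^2-\big(\frac{2v}{1+3v}\big)^2, & 0<v\le\frac13,\\[2pt]
-\frac19, & \frac13<v<\frac12,\\[2pt]
-0.43, & \frac12\le v<1 .
\end{cases}
\]
This function is nonincreasing and changes sign in $(0,\frac13)$. Since $j\ge-1$, the left side of (\ref{goal}) is at most
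\[
\int_0^1j(v)\,dv=\frac13-4\Big(\frac56-2\log\frac32\Big)-\frac{4}{27}\Big(\frac32-2\log2\Big)-\frac1{54}-0.215<-0.006 .
\]
This completes the proof of the lower bound.

\medskip\noindent{\bf Step 5: sharpness.} Take $\sigma=1$ and $\mu=2\Phi^{-1}(\frac{1}{1+\alpha})$. As $\nu\to\infty$, the pair $(U,p)$ converges in distribution to $(\Phi(\mu-X_1),\Phi(-X_1))$, the corresponding pair for known variance. Non-coverage is the open condition $\min\{U,1-U\}<m(p)$. So $\limsup_\nu C(\mu,1)$ is at most the known variance coverage at $\mu$. By Marchand et al.\ (2008, Lemma 7(ii)), that coverage is at most $1-\frac{3\alpha}{2}+\frac{\alpha^2}{1+\alpha}$. Letting $\alpha\to0$ gives the last assertion. \qed

\section{Examples}

The following table compares the bounds, rounded down.
\begin{center}
\begin{tabular}{ccccc}
$1-\alpha$ & MS (2013) & Theorem \ref{student} & Corollary \ref{half} & Theorem \ref{logconcave}\\\hline
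0.90 & 0.8181 & 0.8500 & 0.8550 & 0.8567\\
0.95 & 0.9047 & 0.9250 & 0.9262 & 0.9267
\end{tabular}
\end{center}

\begin{enumerate}
\item[(A)] ({\bf a location or a scale parameter}) For $X\sim f_0(x-\theta)$ with $\theta\ge0$, Corollary \ref{half} applies to every $f_0$, Theorem \ref{symmetric} to every even $f_0$, and Theorem \ref{logconcave} to every logconcave $f_0$. The shifted exponential model is least favourable in the last class. A lower bounded scale parameter is handled by taking logarithms, and Theorem \ref{logconcave} then covers the Gamma, Weibull and Fisher families.

\item[(B)] ({\bf normal linear models}) Let $Y\sim N_n(A\xi,\omega^2I_n)$, where $A$ has full column rank $d<n$, and let $\mu=c'\xi\ge0$ with $c\ne0$. Put $g^2=c'(A'A)^{-1}c$, $X_1=c'\hat\xi$, $X_2=g\|Y-A\hat\xi\|$ and $\sigma=g\omega$, where $\hat\xi$ is the least squares estimator. Theorem \ref{student} applies with $\nu=n-d$ to the HPD interval for the prior $\omega^{-1}\mathbb{I}_{[0,\infty)}(c'\xi)$. This includes a nonnegative mean based on a sample of size at least two, and the difference of two ordered means with a common variance.

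\item[(C)] ({\bf variance mixtures of normal errors}) In (B), multiply the error vector by an independent positive random variable with a known distribution, as for multivariate Student errors. The measure $d\omega/\omega$ is invariant under rescaling, so the posterior of $\mu$ and the HPD interval do not change. Conditioning on the multiplier shows that the coverage still exceeds $1-\frac{3\alpha}{2}$.

\item[(D)] ({\bf spherically symmetric errors}) In (B), let the errors have any spherically symmetric density with unknown scale. Then $(X_1,X_2)$ follows a symmetric location-scale model with the same $G$. Step 1 and (\ref{vk}) use nothing more, and (\ref{vk}) gives $\lambda\le v_2$. By Lemma \ref{fold}, the same interval satisfies
\[
C(\theta)\ge1-\frac{3\alpha}{2}-\frac{\alpha}{4\,(5/2)^{\nu/2}-2}.
\]
For $\nu\ge10$ this exceeds $1-1.503\,\alpha$, whatever the radial distribution.

\item[(E)] ({\bf skewed location-scale families and quantiles}) For skewed errors with unknown scale, or for a lower bounded normal quantile with its noncentral Student pivot, both symmetry and logconcavity may fail. Corollary \ref{half} still gives an explicit credible interval with coverage at least $1-\frac{3\alpha}{2}+\frac{\alpha^2}{2}$.
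\end{enumerate}

\section{Concluding remarks}

Throughout the framework of MS (2013), a suitable spending function keeps the non-coverage probability below $\frac{3\alpha}{2}$ while retaining equal tails away from the boundary. For the equal-tails interval itself, some condition on the model is unavoidable (Remark \ref{needed}). That condition need not be logconcavity: the bound $1-\frac{3\alpha}{2}$ holds for the normal linear model with unknown variance, down to a single degree of freedom. The sharpness in Theorem \ref{student} concerns all $\nu$ and $\alpha$ together. We have not determined the exact minimal coverage for a fixed $\nu$, or the value of $\mu/\sigma$ at which it occurs.

\section*{References}
\small

\noindent Craig, J.W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. {\it Proceedings of IEEE MILCOM '91}, 571--575.

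\medskip\noindent Duisters, K. and Schmidt-Hieber, J. (2020). On frequentist coverage of Bayesian credible sets for estimation of the mean under constraints. arXiv:2003.04406.

\medskip\noindent Ghashim, E., Marchand, \'E. and Strawderman, W.E. (2016). On a better lower bound for the frequentist probability of coverage of Bayesian credible intervals in restricted parameter spaces. {\it Statistical Methodology}, {\bf 31}, 43--57.

\medskip\noindent Marchand, \'E. and Strawderman, W.E. (2006). On the behavior of Bayesian credible intervals for some restricted parameter space problems. {\it IMS Lecture Notes--Monograph Series}, {\bf 50}, 112--126.

\medskip\noindent Marchand, \'E. and Strawderman, W.E. (2013). On Bayesian credible sets, restricted parameter spaces and frequentist coverage. {\it Electronic Journal of Statistics}, {\bf 7}, 1419--1431. (Numbering as in arXiv:1208.0028.)

\medskip\noindent Marchand, \'E., Strawderman, W.E., Bosa, K. and Lmoudden, A. (2008). On the frequentist coverage of Bayesian credible intervals for lower bounded means. {\it Electronic Journal of Statistics}, {\bf 2}, 1028--1042.

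\medskip\noindent Marshall, A.W., Olkin, I. and Proschan, F. (1967). Monotonicity of ratios of means and other applications of majorization. In {\it Inequalities} (O. Shisha, ed.), Academic Press, New York, 177--190.

\medskip\noindent Roe, B. and Woodroofe, M. (2000). Setting confidence belts. {\it Physical Review D}, {\bf 63}, 013009.

\medskip\noindent Zhang, T. and Woodroofe, M. (2003). Credible and confidence sets for restricted parameter spaces. {\it Journal of Statistical Planning and Inference}, {\bf 115}, 479--490.

\end{document}
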